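# NEAR-MINIMAX LEARNING OF JOINT CODING AND CONTROL FOR MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov decision process with $s$ states, $r$ actions, known cost and unknown transition law is controlled across a known finite memoryless channel of positive capacity. The encoder sees the states and the applied actions. We construct a scheme that learns from a single run and has expected regret $\tilde O(s\sqrt{(1+D)rT})$ over $T$ steps against all causal encoder-controller pairs that know the law. Here $D$ bounds the span of the optimal cost under the communication constraint, and the constant depends on the channel. Without knowledge of $D$ or $T$, the regret is $O(\sqrt T\log^{3/2}T)$ for each communicating process. For adaptive aggregation into $m$ meta-states, that is, for a noiseless channel, we prove a lower bound that matches up to logarithms when $2m\le r\le e^{\sqrt s}$, $m\ll s$ and $\log s\ll D\le T$. The minimax regret for large $T$ is then about $\sqrt s$ times that of the uncompressed problem. No computational efficiency is claimed.

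KEY WORDS: reinforcement learning, state aggregation, control under communication constraints, zero-delay coding, minimax regret.

## 1 INTRODUCTION

When a controller receives only a few bits per step about the plant, the choice of those bits is part of the control problem. If the transition law is unknown, the code and the control rule must be learnt together. Moreover, whatever is learnt at the plant must reach the controller through the channel that is already being used for control.

Baras and Borkar [3] proposed to treat compression and control jointly from a single run. They combined an actor-critic algorithm on $m$ meta-states with a slower algorithm that clusters states by estimated value. Clustering by value need not give a good code, however. Suppose the states are independent fair bits, and the cost is one when the action differs from the state. The optimal value function is constant, so it does not separate the states, although one bit per step suffices for zero cost. In addition, the best code in general depends on the past.

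We therefore ask the underlying question directly. Can a learner do as well as the best encoder and controller that know the transition law and have unlimited memory? If so, how much must it lose while learning?

For a known law, the structure of optimal schemes is studied in [6], [17], [18], and the uncontrolled average cost problem in [20]. The closest work on learning is that of Hubbard, Cregg and Yüksel [12], which extends [10] to controlled chains. They show that Q-learning on finite approximations of the predictor process converges to near-optimal schemes for discounted cost, over channels that are noiseless or have feedback. Those guarantees are asymptotic. In [11] regret is bounded for linear systems with a rate-limited link, but the link carries model estimates and the actions are computed at the plant. Regret bounds for partially observed processes, such as [13], [21], impose conditions on a given observation model. Observation of the state in hindsight is exploited in [15], in episodes with free resets.

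Our results are as follows. Throughout, the cost and the channel are known, and the encoder sees the states and the applied actions.

1. Over any finite memoryless channel of positive capacity, with or without feedback of its output, the regret against all causal schemes is $\tilde O(s\sqrt{(1+D)rT})$ for laws of span at most $D$ (Theorem 3.1). All communication needed for learning is included in this bound.
2. One scheme attains the optimal average cost for every communicating law, with regret $O(\sqrt T\log^{3/2}T)$ and a constant depending on the law (Corollary 3.1). This covers the irreducible chains of [3].
3. For the noiseless $m$-ary channel, the first bound is optimal up to logarithms when $2m\le r\le e^{\sqrt s}$, $s\ge C_0m$ and $C_0\ln s\le D\le T$ (Theorem 4.1). With perfect observation the rate for large $T$ is $\sqrt{DsrT}$, up to logarithms [5], [14], [22]. Thus saving even a constant number of bits per step can multiply the regret by about $\sqrt s$.

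The main obstacle is that a code which is optimal on average may have a very large cost-to-go after an unlikely history. Under a slightly different law, that history need not be unlikely. We give the encoder a way to interrupt any code without reserving a symbol for the purpose. It interrupts when its own forecast of the remaining cost becomes too high. This yields a bounded Lyapunov function without any assumption of filter stability.

Several tools are borrowed. Optimism and updates at doubling counts come from [14], and penalization of the span from [4]. Variance-sensitive analysis follows [2], and its Hellinger form follows [19]. The interrupt is a correlation test of the kind used in frame synchronization; see [8]. The lower bound uses the moment matching method of [7], [16].

Section 2 formulates the problem and the scheme. Section 3 proves the upper bounds, and section 4 the lower bound.

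## 2 THE LEARNING PROBLEM

Let $S$ be a set of $s\ge2$ states and $A$ a set of $r\ge2$ actions. The running cost $g:S\times A\to[0,1]$ is known. The transition probabilities $p(i,j,a)$ are unknown, and we write $p_{ia}=p(i,\cdot,a)$. The channel is a known stochastic matrix $W(y|u)$ with finite alphabets. Put

$$\kappa=\max_{u,u',B}\,[W(B|u)-W(B|u')],$$

where $B$ ranges over sets of outputs. We assume $\kappa>0$, which is equivalent to positive capacity.

At step $n\ge0$ the encoder observes the state $X(n)$ and chooses an input $U(n)$. The controller receives $Y(n)\sim W(\cdot|U(n))$ and chooses the action $Z(n)$. The cost $g(X(n),Z(n))$ is incurred, and $X(n+1)$ is drawn from $p_{X(n)Z(n)}$.

A *deterministic scheme* specifies $U(n)$ as a function of $X(0),\dots,X(n)$ and $Z(0),\dots,Z(n-1)$, and $Z(n)$ as a function of $Y(0),\dots,Y(n)$. A *scheme* is a mixture of deterministic schemes, selected by randomness common to both ends. The end of section 3 shows that our learner can dispense with common randomness. In the variant with *feedback*, the encoders of all schemes also see the past outputs. The proofs cover both variants.

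The *noiseless $m$-ary channel*, $m\ge2$, has $Y(n)=U(n)\in\{1,\dots,m\}$ and $\kappa=1$. Given the past, the encoder's rule is then a partition of $S$ into at most $m$ meta-states, so a scheme is an adaptive state aggregation together with a control rule. In this case the encoder can compute the actions and need not observe them.

For a scheme $\sigma$ define

$$J_n^\sigma(p,i)=E\Big[\sum_{k=0}^{n-1}g(X(k),Z(k))\,\Big|\,X(0)=i\Big],\qquad J_n(p,i)=\min_\sigma J_n^\sigma(p,i).$$

The *regret* is

$$R_T(\sigma,p)=\max_i\,[J_T^\sigma(p,i)-J_T(p,i)].\tag{2.1}$$

The competitor thus knows $p$, $T$ and the initial state. Let

$$\underline J_n(p)=\min_iJ_n(p,i),\qquad \overline J_n(p)=\min_\sigma\max_iJ_n^\sigma(p,i),$$

$$D_T(p)=\max_{1\le n\le T}[\overline J_n(p)-\underline J_n(p)],\qquad \rho_T(p)=\max_{1\le n\le T}\underline J_n(p)/n.\tag{2.2}$$

There are finitely many deterministic schemes for each horizon. Hence these minima are attained and all the quantities are continuous in $p$.

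We call $D_T(p)$ the *span*. It is the price of starting from a state unknown to the controller instead of the best known state. With perfect observation it is the largest span of the $n$-step value functions, $n\le T$. Lemma 3.5 bounds it under standard recurrence assumptions. We drop the subscript $T$ from $D$ and $\rho$ when the horizon is fixed.

Fix $T\ge2$ and a parameter $\eta>0$. Set

$$L=\ln(2srT),\qquad \ell=\lceil8\kappa^{-2}\ln(2T^2)\rceil,\qquad K(q)=3D(q)+4\ell$$

for any transition law $q$. The letters $C,c$ denote positive absolute constants, which may change from line to line. The learning scheme has three parts.

**Signalling.** Choose inputs $u_{+1},u_{-1}$ and a set $B$ with $W(B|u_{+1})-W(B|u_{-1})=\kappa$. Let $f=1$ on $B$ and $f=-1$ elsewhere. The two ends share independent uniform signs $\xi(n)$, used for no other purpose.

Divide time into consecutive *slots* of length $\ell$. At the first step of a slot, before consulting its signs, the encoder gives the slot a value $b\in\{-1,0,1\}$.

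- If $b=\pm1$, it sends $U(n)=u_{b\xi(n)}$ throughout the slot.
- If $b=0$, it uses the channel in any way that does not consult the present or future signs.

At the end of the slot, the controller averages $\xi(n)f(Y(n))$ over the slot. It decodes the value $b$ for which $b\kappa$ is nearest to this average. Slots have value $0$ unless stated otherwise.

**Estimation.** At the steps called *active* below, the encoder records $X(n+1)$ as a successor of the pair $(X(n),Z(n))$. Both ends keep a *table*. For each $(i,a)$ it contains the counts of the first $N(i,a)$ recorded successors, where $N(i,a)$ is zero or a power of two. Initially all entries are zero. Let $\hat p_{ia}$ be the corresponding empirical law, and put

$$d(\mu,\nu)=\sum_j\big(\sqrt{\mu(j)}-\sqrt{\nu(j)}\big)^2,\qquad \beta=s\ln(T+1)+\ln(srT^2),$$

$$\mathcal C=\{q:\ d(q_{ia},\hat p_{ia})\le\beta/N(i,a)\text{ whenever }N(i,a)>0\}.$$

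The *working law* is a solution of

$$\text{minimize }\ \rho(q)+\eta K(q)\quad\text{over }q\in\mathcal C\text{ with }\eta K(q)\le\tfrac12.\tag{2.3}$$

It is selected by a fixed rule, so that both ends obtain the same law from the same table. If there is no feasible $q$, a fixed default law is used.

**Runs.** The first *run* starts at time $0$. At the start $t$ of a run, let $q$ be the working law. With fresh common randomness, the two ends draw a deterministic scheme from a mixture attaining $\overline J_{T-t}(q)$, and begin to follow it.

Suppose they have followed it at steps $t,\dots,n-1$. The encoder forms the probability distribution on output strings

$$\mu_n(y_t,\dots,y_{n-1})\ \propto\ \prod_{k=t}^{n-1}W(y_k|U(k))\,I\{\text{the control rule maps }(y_t,\dots,y_k)\text{ to }Z(k)\}.\tag{2.4}$$

With feedback, $\mu_n$ is the point mass at the observed string. Let $F(n)$ be the expected cost of steps $n,\dots,T-1$, given the encoder's history, if the past outputs had law $\mu_n$, the scheme were continued to the end, and the state moved according to $q$. This is well defined even if the past transitions are impossible under $q$. Put

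$$h(n)=F(n)-(T-n)\rho(q)+2D(q).\tag{2.5}$$

At time $n<T$ the encoder uses the first applicable rule below.

(a) *Update.* If $n>t$ and step $n-1$ brought the number of records of a pair to one of $1,2,4,\dots$, the run ends. The message is $+1$, followed by that pair and its new counts in a fixed-length binary format of $O(sL)$ signs.

(b) *Restart.* If $h(n)>K(q)$, the run ends. The message is $-1$.

(c) Otherwise step $n$ is *active*. The encoder follows the scheme and records the transition.

When a run ends, the encoder sends a fixed input until a slot boundary is reached. It then sends the message, one sign per slot. The controller follows the old rule until it decodes a nonzero slot, and uses a fixed action while reading the rest of the message. When the message is complete, the table is updated if required and a new run starts.

The *pause* between runs lasts at most $2\ell$ steps after a restart, and at most $CsL\ell$ steps after an update. Behaviour on histories that can arise only from a decoding error is arbitrary.

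The threshold in (b) is chosen so that restarts pay for themselves. A new run has $h\le3D(q)$ on average. Abandoning a run with $h>3D(q)+4\ell$ therefore lowers the forecast by more than the cost of the pause, and we shall never need to count the restarts.

## 3 REGRET ANALYSIS

We repeatedly use the following observation. Condition on the common randomness and on the complete history up to $X(t)$, including the channel outputs. What remains of any scheme is then a deterministic scheme started at a known state. Its next $n$ steps therefore cost at least $\underline J_n$ in expectation. In particular $\underline J_n$ is superadditive in $n$. Concatenating schemes shows that $\overline J_n$ is subadditive.

**Lemma 3.1** For every law and $0\le n\le T$,

$$n\rho-2D\le\underline J_n\le n\rho,\qquad \overline J_n\le n\rho+D.$$

**Proof** The two upper bounds follow from (2.2). Choose $1\le k\le T$ with $\underline J_k=k\rho$, and write $n=jk+n'$ with $0\le n'<k$. Then

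$$k\rho\le\overline J_k\le\overline J_{n'}+\overline J_{k-n'}\le\underline J_{n'}+(k-n')\rho+2D.$$

Hence $\underline J_n\ge j\underline J_k+\underline J_{n'}\ge n\rho-2D$. ∎

Given a scheme that uses slots as in section 2, its *ideal version* is the system in which the controller is told the true value of each slot when the slot ends.

**Lemma 3.2** Over at most $T$ steps, the expected costs of such a scheme and of its ideal version differ by at most $1$.

**Proof** Work in the ideal version, and condition on the complete history up to $X(n)$, excluding the present and future signs. In a slot of value $b=\pm1$, the conditional mean of $\xi(n)f(Y(n))$ is $b\kappa$. In a slot of value $0$, the sign $\xi(n)$ is conditionally independent of $Y(n)$, so the mean is zero.

By the Azuma-Hoeffding inequality, the decoding rule errs in a given slot with probability at most $2e^{-\ell\kappa^2/8}\le T^{-2}$. The two systems can be coupled to agree until the first error. An error occurs with probability at most $1/T$, and both costs lie in $[0,T]$. ∎

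In Lemmas 3.3 and 3.4 we consider the ideal version of the learning scheme and assume that the true law satisfies

$$\eta K(p)\le\tfrac12.\tag{3.1}$$

Call a run *good* if $p\in\mathcal C$ at its start. In a good run $p$ is feasible in (2.3), so the working law satisfies

$$q\in\mathcal C,\qquad \eta K(q)\le\tfrac12,\qquad \rho(q)+\eta K(q)\le\rho(p)+\eta K(p).\tag{3.2}$$

At an active step put $d_n=d(p_{X(n)Z(n)},q_{X(n)Z(n)})$.

**Lemma 3.3** All runs are good with probability at least $1-1/T$. The sum of $d_n$ over the active steps of good runs is always at most $Cs^2rL^2$.

**Proof** The successors recorded for $(i,a)$ may be taken to be an initial segment of an i.i.d. sequence with law $p_{ia}$. The empirical law $\hat\mu$ of $N$ independent draws from a law $\mu$ on $S$ satisfies

$$P\big(\mathrm{KL}(\hat\mu\|\mu)>\beta/N\big)\le(N+1)^se^{-\beta}$$

([9], Theorem 11.2.1). Since $d\le\mathrm{KL}$, a union bound over the pairs and over $N\le T$ gives the first claim.

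In a good run, the triangle inequality for $\sqrt d$ gives $d_n\le4\beta/N$ when the table holds $N\ge1$ records of the current pair. The pair is used in at most $N$ active steps before this entry is updated. It is used in at most one active step with an empty entry, and always $d_n\le2$. The sum is therefore at most $sr\,(2+4\beta(1+\log_2T))$. ∎

Fix a good run with starting time $t$ and working law $q$, and write $K=K(q)$. Define

$$\psi(x)=x-\eta x^2/2\quad(0\le x\le K),\qquad \Psi(n)=\psi(\min\{h(n),K\}).$$

We use these definitions up to and including the time at which the run ends. The opening observation of this section and Lemma 3.1 give $h(n)\ge0$, so $0\le\Psi(n)\le K$. Also $\frac12\le1-\eta K\le\psi'\le1$.

Let $\mathcal F_n$ be the encoder's information after seeing $X(n)$, including the scheme drawn for the run.

**Lemma 3.4** At an active step of a good run,

$$E\big[g(X(n),Z(n))+\Psi(n+1)-3d_n/\eta\,\big|\,\mathcal F_n\big]\le\Psi(n)+\rho(q)+\eta K.\tag{3.3}$$

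**Proof** In the probability of a complete history, the transition law appears only through the factors $p(X(k),X(k+1),Z(k))$. Their arguments are known to the encoder, so they cancel in Bayes' formula. Thus (2.4) is the true conditional law, given $\mathcal F_n$, of the outputs in the run.

Let $\mathcal G_n$ be $\mathcal F_n$ together with $Z(n)$, and also $Y(n)$ if there is feedback. The conditional law of these new observations is determined by $\mu_n$, $W$ and the scheme. It does not involve the transition law. Moreover, $h(n+1)$ is a function of $\mathcal G_n$ and $X(n+1)$, defined for every value of $X(n+1)$.

Write $E^q$ and $\mathrm{Var}^q$ for moments given $\mathcal F_n$ when $X(n+1)$ is drawn from $q$ instead of $p$. Put $\bar g=E[g(X(n),Z(n))|\mathcal F_n]$ and $v=\min\{h(n+1),K\}$. By the tower property $F(n)=\bar g+E^qF(n+1)$, and so

$$E^qv\le h(n)+\rho(q)-\bar g.$$

The step is active, so $h(n)\le K$. Concavity of $\psi$, the bounds on $\psi'$, and $|\rho(q)-\bar g|\le1$ give

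$$\begin{aligned}E^q\psi(v)&=\psi(E^qv)-\tfrac\eta2\mathrm{Var}^q(v)\\&\le\Psi(n)+\psi'(h(n))(\rho(q)-\bar g)-\tfrac\eta2\mathrm{Var}^q(v)\\&\le\Psi(n)+\rho(q)-\bar g+\eta K-\tfrac\eta2\mathrm{Var}^q(v).\end{aligned}\tag{3.4}$$

It remains to change the law of $X(n+1)$. For probability vectors $\mu,\nu$ we have, coordinatewise,

$$\mu-\nu=2\sqrt\nu(\sqrt\mu-\sqrt\nu)+(\sqrt\mu-\sqrt\nu)^2.$$

Let $\phi:S\to[0,K]$. Multiply this identity by $\phi-\nu\phi$, sum, and apply the Cauchy-Schwarz inequality. Since $K\le1/\eta$,

$$\mu\phi-\nu\phi\le2\sqrt{\mathrm{Var}_\nu(\phi)\,d(\mu,\nu)}+Kd(\mu,\nu)\le\tfrac\eta2\mathrm{Var}_\nu(\phi)+\tfrac3\eta d(\mu,\nu).$$

Apply this given $\mathcal G_n$, with $\phi=\psi(v)$ and with $\mu,\nu$ the current rows of $p,q$. Since $\psi$ is $1$-Lipschitz, $\mathrm{Var}_\nu(\phi)\le\mathrm{Var}_\nu(v)$. By the law of total variance, the mean of the latter given $\mathcal F_n$ is at most $\mathrm{Var}^q(v)$. Adding the result to (3.4) cancels the variance and proves (3.3). ∎

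**Theorem 3.1** Let $\kappa>0$, $T\ge2$ and $\eta>0$. The scheme $\sigma$ of section 2 satisfies, for every transition law $p$,

$$R_T(\sigma,p)\le\max_iJ_T^\sigma(p,i)-\underline J_T(p)\le C\Big(\eta\,(D_T(p)+\ell)\,T+\frac{s^2rL^2}{\eta}\Big).\tag{3.5}$$

In particular, for any $D\ge0$ the choice $\eta=sL\sqrt{r/((D+\ell)T)}$ gives

$$R_T(\sigma,p)\le C\,sL\sqrt{(D+\ell)\,rT}\qquad\text{whenever }D_T(p)\le D.\tag{3.6}$$

**Proof** If (3.1) fails, the right side of (3.5) exceeds $T$ for $C\ge8$. So assume (3.1). By Lemma 3.2 we may work in the ideal version.

Condition on the history at the start $t$ of a good run, including $X(t)$ but not the draw of the scheme. The mean of $F(t)$ is at most $\overline J_{T-t}(q)$, so $Eh(t)\le3D(q)$ by Lemma 3.1. The function $x\mapsto\psi(\min\{x,K\})$ is concave and nondecreasing. Hence $E\Psi(t)\le\psi(3D(q))$.

Let $t'\le T$ be the time at which the run ends, and let $\mathcal R$ be the event that it ends by rule (b). Always $\Psi(t')\ge0$. On $\mathcal R$, since $\psi'\ge\frac12$,

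$$\Psi(t')=\psi(K)\ge\psi(3D(q))+2\ell.$$

Sum (3.3) up to the bounded stopping time $t'$. Using (3.2) and $\psi(3D(q))\le1/\eta$, we get

$$E\Big[\sum_{n=t}^{t'-1}\Big(g(X(n),Z(n))-\rho(p)-\eta K(p)-\frac{3d_n}{\eta}\Big)+2\ell\,I\{\mathcal R\}\Big]\le\frac{P(\mathcal R^c)}{\eta}.\tag{3.7}$$

The term $2\ell I\{\mathcal R\}$ covers the cost of the pause after a restart.

Whether a run is good is determined at its start, so we may sum (3.7) over all good runs. There are at most $CsrL$ updates, and hence at most $CsrL$ runs that do not end by a restart. The pauses after updates cost at most $Cs^2rL^2\ell$ in total. By Lemma 3.3, the runs that are not good, with their pauses, contribute at most $1$ to the expected cost. The same lemma bounds the sum of the $d_n$. Therefore, for every $i$,

$$J_T^\sigma(p,i)\le T\rho(p)+\eta K(p)T+Cs^2rL^2(1/\eta+\ell).$$

Finally, $T\rho(p)\le\underline J_T(p)+2D(p)$, and both $D(p)$ and $\ell$ are at most $1/\eta$ by (3.1). This proves (3.5), and (3.6) follows by substitution. ∎

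We next bound the span. Let $\bar P$ be the transition matrix under uniformly random actions, and put

$$\pi(p)=\min_{i,j}\frac1s\sum_{k=0}^{s-1}\bar P^k(i,j).$$

The law is *communicating* if every state can be reached from every other under some control. This is equivalent to $\pi(p)>0$.

Let $\tau(p)$ be the least number such that some fixed state is reached in expected time at most $\tau(p)$, from every state and under every nonanticipative control. It is finite if the chain is irreducible under every stationary policy, as assumed in [3].

**Lemma 3.5** (i) For any channel with $\kappa>0$ and any communicating law, $D_T(p)\le1+(s+2\ell)/\pi(p)$.

(ii) For a noiseless channel with $m\ge2$, $D_T(p)\le2\tau(p)$ for all $T$.

**Proof** (i) Fix $n\le T$, and let a state $i^*$ and a deterministic scheme $\sigma^*$ attain $\underline J_n$. The two ends make repeated attempts to start $\sigma^*$.

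In each attempt they draw a common $k$ uniformly from $\{0,\dots,s-1\}$. The controller applies $k$ independent uniform actions and then starts its part of $\sigma^*$. If the state at that time is $i^*$, the encoder starts its part too. Otherwise it sends a nonzero value in the first available slot, after which a new attempt begins.

Given the past, each attempt succeeds with probability at least $\pi(p)$, and it wastes at most $s+2\ell$ steps. After a success the remaining expected cost is at most $\underline J_n$, because $g\ge0$. Lemma 3.2 accounts for decoding errors.

(ii) Let $i_0$ be the state in the definition of $\tau=\tau(p)$, and put $V(n)=J_n(p,i_0)$. Extending a scheme arbitrarily shows that $V((n-t)^+)\ge V(n)-t$. Conditioning at the hitting time of $i_0$ then gives $\underline J_n\ge V(n)-\tau$.

An optimal deterministic scheme started at $i_0$ sends a fixed first symbol, which we may take to be $1$. From an arbitrary state, let the encoder send $2$ until $i_0$ is reached and then start that scheme. The controller uses a fixed action until the first $1$ arrives. This gives $\overline J_n\le\tau+V(n)$. ∎

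**Corollary 3.1** For any channel with $\kappa>0$ there is a single scheme $\sigma$, depending on neither $p$ nor $T$, such that every communicating law satisfies

$$R_T(\sigma,p)\le C(p,W)\sqrt T\,\ln^{3/2}T\qquad(T\ge2).$$

For such a law, $J_T^\sigma(p,i)/T$ and $J_T(p,i)/T$ converge to the same limit, which does not depend on $i$.

**Proof** Use blocks of lengths $N=2,4,8,\dots$. In each block start the scheme of Theorem 3.1 afresh, with horizon $N$ and with $\eta$ chosen as for $D=0$. By (3.5) and Lemma 3.5(i), the block costs at most $\underline J_N+e_N$ in expectation, where $e_N=C(p,W)\sqrt N\ln^{3/2}N$.

The last $N-t$ steps of a block cost at least $\underline J_{N-t}$. By Lemma 3.1, its first $t$ steps therefore cost at most $\underline J_t+e_N+4D_N(p)$. Summing over blocks and using superadditivity, we obtain

$$\underline J_T\le J_T(p,i)\le J_T^\sigma(p,i)\le\underline J_T+C'(p,W)\sqrt T\ln^{3/2}T.$$

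Superadditivity also shows that $\underline J_T/T$ converges. ∎

The proof of Theorem 3.1 depends on the size of $S$ only through the table. It therefore applies to large interconnected systems with local update rules. Suppose $S=\prod_kS_k$ and

$$p(i,j,a)=\prod_kp_k(j_k\mid\varphi_k(i,a)),$$

where each known map $\varphi_k$ takes $n_k$ values and the local laws $p_k$ are unknown. Let $\mathsf N=\sum_kn_k|S_k|$ be the number of parameters.

**Corollary 3.2** For this family and any $D\ge0$, there is a scheme with regret at most $C\ln(2\mathsf NT)\sqrt{(D+\ell)\mathsf NT}$ for every member with $D_T(p)\le D$.

**Proof** Keep one table entry for each $k$ and each value of $\varphi_k$, with $\beta$ replaced by $|S_k|\ln(T+1)+\ln(\mathsf NT^2)$. Restrict (2.3) to laws of the product form. An update transmits every entry whose number of records has just reached a power of two, each followed by a continuation bit.

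With $L'=\ln(2\mathsf NT)$, there are at most $C\mathsf NL'$ updates, occupying at most $C\mathsf NL'^2$ slots. The function $d$ is subadditive over products, because $1-d/2$ is multiplicative. So the proof of Lemma 3.3 gives $\sum d_n\le C\mathsf NL'^2$. The rest of the argument is unchanged, with $\mathsf NL'^2$ in place of $s^2rL^2$. ∎

Common randomness can be removed from Theorem 3.1 by the elimination argument of [1]. Round the rows of $p$ to probability vectors with entries in $(sT^2)^{-1}\mathbb Z$. This changes the expected cost of any scheme by at most $1$, and leaves at most $(sT^2+1)^{s^2r}$ laws. By Hoeffding's inequality, some list of $O(T^2s^2rL)$ deterministic schemes has average cost within $1$ of $J_T^\sigma$ for all these laws and all initial states. It is then within $3$ for all laws.

The encoder picks a member of the list privately. It announces the $O(L)$ bits of its index by repeating $u_{+1}$ or $u_{-1}$ for $\ell$ steps per bit, with error probability at most $T^{-2}$ per bit. Meanwhile the controller uses a fixed action, so the resulting state is independent of the index. The additional regret is $O(\ell L)$, which is absorbed in (3.5) under (3.1).

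## 4 THE PRICE OF AGGREGATION

We now show that the factor $s$ in (3.6) cannot be replaced by the $\sqrt s$ of the fully observed problem. With perfect observation, the value of an action is a linear function of its transition row. With compression, the code can be tailored to that row, and the value becomes a nonsmooth function of it. In the construction below this function is an $\ell_1$ norm, which is almost as hard to estimate as the whole row.

Throughout this section the channel is noiseless with $m\ge2$ symbols, and

$$2m\le r\le e^{\sqrt s},\qquad s\ge C_0m,\qquad C_0\ln s\le D\le T,\tag{4.1}$$

where $C_0$ is a sufficiently large absolute constant.

Choose $k\ge2$ with $m^{k-1}\le s/16<m^k$. Put $m'=\lfloor s/(16m^{k-1})\rfloor$ and $M=m'm^{k-1}$, so that $s/32\le M\le s/16$. Split $\{1,\dots,m\}$ into $m'$ groups whose sizes differ by at most one. The *class* $[v]$ of $v\in\{1,\dots,m\}^k$ consists of $v_1,\dots,v_{k-1}$ and the group of $v_k$. There are $M$ classes. Under uniform $v$, each class $x$ has probability $w_x\le2/M$.

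A *word* is a pair $(v,b)$ with $b=\pm1$. For $\theta\in[-1,1]^M$ define

$$P_\theta(v,b)=\frac{1+b\,\theta_{[v]}}{2m^k},\qquad \|\theta\|=\sum_xw_x|\theta_x|.$$

Let $\Lambda$ be the power of two in $(s/8,s/4]$, and let $\Delta=D/8$. The process moves in cycles of four stages.

1. It starts at the root of a binary tree with $\Lambda$ leaves and descends by fair coin tosses, whatever the actions.
2. At leaf $i$, action $a$ produces a word $(v,b)$ with law $P_{\theta^{ia}}$. The vectors $\theta^{ia}$ are the unknown parameters.
3. In the next $k$ steps the controller must name $v_1,\dots,v_{k-1}$ and finally $(v_k,b)$ by its actions. This is possible since $r\ge2m$. The cycle is *won* if all $k$ answers are right, and *lost* otherwise.
4. The process stays in a winning or a losing state for a geometric time of mean $\Delta$, and then returns to the root.

The cost is $1$ in the losing state and $0$ elsewhere.

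At question $j<k$ the state stores $v_j,\dots,v_{k-1}$, the group of $v_k$, and $b$. These questions need at most $4M\le s/4$ states. On entering the last question, $v_k$ is drawn uniformly from its group and the state is $(v_k,b)$. This needs $2m\le s/8$ states. In the analysis we may regard $v_k$ as drawn with the rest of the word.

After an early wrong answer, the process follows a chain of dummy states so that stage 3 always lasts $k$ steps. The dummy and holding states number $k+1\le s/8$, and the tree has at most $s/2$ states. Any unused states lead directly to the root.

By (4.1), the first three stages take at most $\Delta$ steps. Hence $\tau(p)\le2\Delta=D/4$.

**Lemma 4.1** Given the complete past and the choice of action $a$ at leaf $i$, any scheme wins the cycle with probability at most $(1+\|\theta^{ia}\|)/2$. A scheme that knows the parameters and starts at the root can win each cycle through leaf $i$ with probability $(1+\max_a\|\theta^{ia}\|)/2$.

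**Proof** Given the past and the common randomness, the $k$ answers are determined by the next $k$ symbols. So at most $m^k$ of the $2m^k$ words can be named. In each pair $(v,\pm1)$, one word has probability at least $1/(2m^k)$ and the other at most that. The $m^k$ most likely words therefore have total probability $(1+\|\theta^{ia}\|)/2$.

For the second claim, the encoder reports the return to the root and each branch of the tree. The controller then knows $i$ and takes a maximizing action $a$. The encoder sends $v_1,\dots,v_k$. The controller repeats these digits, and answers $b$ with the sign of $\theta^{ia}_{[v]}$. ∎

We now choose the parameters at random. Let $z=\lceil\log_2s\rceil$. For $j$ uniform on $\{0,\dots,2z-1\}$, let $\lambda_0$ be the law of $\sin(\pi j/z)$ and $\lambda_1$ the law of $\sin(\pi(j+\frac12)/z)$.

The average of a trigonometric polynomial of degree less than $2z$ over $2z$ equally spaced points does not depend on their offset. Thus $\lambda_0$ and $\lambda_1$ have the same moments of all orders less than $2z$. On the other hand, summing the sines gives

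$$\gamma:=\int|x|\,d\lambda_1-\int|x|\,d\lambda_0=\frac1z\Big(\csc\frac\pi{2z}-\cot\frac\pi{2z}\Big)=\frac1z\tan\frac\pi{4z}\ge\frac{\pi}{4z^2}.\tag{4.2}$$

Put

$$t_0=\lfloor T/D\rfloor,\qquad N=\Big\lceil\frac{8t_0}{\Lambda r}\Big\rceil,\qquad \epsilon=\min\Big\{1,\sqrt{\frac M{8N}}\Big\}.$$

Since $N\le\max\{1,16t_0/(\Lambda r)\}$, $M\ge8$ and $M\Lambda\ge s^2/256$, we have

$$\epsilon\ge c\min\{1,\ s\sqrt{Dr/T}\}.\tag{4.3}$$

Independently for each leaf $i$, choose a *special* action $a_i^*$ uniformly. Given these choices, let all coordinates $\theta^{ia}_x/\epsilon$ be independent, with law $\lambda_1$ if $a=a_i^*$ and law $\lambda_0$ otherwise. Let $Q_1$ and $Q_0$ be the resulting laws of the sequence of words produced by a special and by an ordinary pair $(i,a)$, with $\theta^{ia}$ integrated out.

**Lemma 4.2** The laws of the first $N$ words under $Q_0$ and $Q_1$ are within $1/8$ in total variation.

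**Proof** Under both laws the strings $v$ are independent and uniform. Condition on them, and let $N_x$ be the number in class $x$. Signs belonging to different classes are then independent.

Given $\theta_x$, the signs in class $x$ have density

$$\prod_{l=1}^{N_x}(1+b_l\theta_x)=\sum_{H\subseteq\{1,\dots,N_x\}}\theta_x^{|H|}\prod_{l\in H}b_l$$

with respect to uniform signs. The products on the right are orthonormal. After integrating out $\theta_x$, the two sets of coefficients agree for $|H|<2z$, and otherwise differ by at most $2\epsilon^{|H|}$. Total variation is at most half the $L^2$ distance, so for this class it is at most

$$\Big(\sum_{j\ge2z}\binom{N_x}{j}\epsilon^{2j}\Big)^{1/2}.$$

Now $E\binom{N_x}{j}\le(Nw_x)^j/j!$ and $Nw_x\epsilon^2\le1/4$. By Jensen's inequality, the mean of the last display is at most $4^{-z}$. Summing over the classes gives $M4^{-z}\le1/8$. ∎

Fix any scheme, extended arbitrarily beyond time $T$, and start it at the root. Let $i_t$ be the leaf in cycle $t$ and $a_t$ the action taken there. The leaves and the holding times are unaffected by the actions. We may therefore draw them in advance, independently of each other and of the parameters.

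**Lemma 4.3** For $t\le t_0$, conditionally on the common randomness and all the holding times,

$$E\Big[\max_a\|\theta^{i_ta}\|-\|\theta^{i_ta_t}\|\Big]\ge\epsilon\gamma/4.$$

**Proof** Condition also on $i_t=i$. Give each leaf-action pair a sequence of words, to be read in order as the pair is used.

Consider a modified experiment in which the sequence for $(i,a_i^*)$ has law $Q_0$ instead of $Q_1$. There $a_i^*$ is independent of the trajectory, so $P(a_t=a_i^*)=1/r\le1/4$. The expected number of earlier uses of $(i,a_i^*)$ is at most $t_0/(\Lambda r)\le N/8$. This number therefore exceeds $N$ with probability at most $1/8$.

By Lemma 4.2, the two experiments can be coupled so that all other sequences agree, and the first $N$ words of this one agree with probability at least $7/8$. If these words agree and at most $N$ of them were read in the modified experiment, then $a_t$ is the same in both. In the original experiment, therefore,

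$$P(a_t=a_i^*)\le\tfrac14+\tfrac18+\tfrac18=\tfrac12.$$

Given $a_i^*$, the mean of $\|\theta^{ia}\|$ is larger by $\epsilon\gamma$ for the special action than for the others. Each $\|\theta^{ia}\|$ is a sum of independent terms lying in $[0,\epsilon w_x]$, and $\sum_xw_x^2\le2/M$. By Hoeffding's lemma, the expected maximum over $a$ of its absolute deviation from its conditional mean is at most $\epsilon\sqrt{\ln(2r)/M}$. The expectation in the lemma is thus at least

$$\epsilon\gamma/2-2\epsilon\sqrt{\ln(2r)/M}.$$

By (4.1) the square root is $O(s^{-1/4})$, whereas $\gamma\ge c/\ln^2s$. The claim follows for large $C_0$. ∎

**Theorem 4.1** Let the channel be noiseless with $m\ge2$ symbols, and assume (4.1). There is a cost $g$ such that, for every scheme $\sigma$, some law $p$ with all entries positive and $\tau(p)\le D/2$ satisfies

$$R_T(\sigma,p)\ge\frac{c}{\ln^2s}\,\min\{T,\ s\sqrt{DrT}\}.$$

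**Proof** Let $G_t$ be the number of steps before time $T$ spent in stage 4 of cycle $t$. It depends only on the holding times. The total cost is $\sum_tG_t\,I\{\text{cycle }t\text{ is lost}\}$.

Compare $\sigma$ with the informed scheme of Lemma 4.1, conditioning on the holding times. Every cycle makes a nonnegative contribution to the difference of expected costs. By Lemma 4.3, the regret averaged over the parameters is at least

$$\frac{\epsilon\gamma}{8}\sum_{t\le t_0}EG_t.$$

For $t\le t_0$, stage 4 of cycle $t$ begins at expected time at most $2\Delta t_0\le T/4$. So it begins by time $T/2$ with probability at least $1/2$. Its length is independent of its starting time, and has mean at least $\Delta/2$ after truncation at $T/2\ge4\Delta$. Hence $EG_t\ge\Delta/4$ and $\sum_{t\le t_0}EG_t\ge T/64$.

By (4.2) and (4.3), some choice of parameters gives the asserted regret, with $\tau(p)\le D/4$.

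Finally, mix every row with the uniform distribution, giving the latter a small weight. The regret is continuous in $p$. The worst expected hitting time of the root is continuous near this law, since it is a maximum over finitely many stationary policies, all of which reach the root. A sufficiently small weight thus makes all entries positive, keeps $\tau\le D/2$, and retains half the regret. ∎

**Corollary 4.1** Under the hypotheses of Theorem 4.1, and for the worst cost $g$, the minimax regret over the class $\{p:D_T(p)\le D\}$ lies between

$$\frac{c}{\ln^2s}\min\{T,s\sqrt{DrT}\}\qquad\text{and}\qquad CL^{3/2}\min\{T,s\sqrt{DrT}\}.$$

The same holds for the class $\{p:\tau(p)\le D/2\}$.

**Proof** By Lemma 3.5(ii), the second class is contained in the first. Apply Theorem 4.1 to the second class. Apply (3.6), with $\ell\le CL$, and the trivial bound $R_T\le T$ to the first. ∎

On the second class, the bias function of the fully observed problem has span at most $D$. With perfect observation, the algorithms of [5], [22] then have regret $\tilde O(\sqrt{DsrT})$ for large $T$. The factor $\sqrt s$ therefore separates the two problems on one and the same class of laws. It persists for $m$ as large as $s/C_0$, provided $r$ satisfies (4.1).

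To sum up, jointly optimal compression and control of a communicating process can be learnt from a single run over any finite memoryless channel of positive capacity. For state aggregation in the range (4.1), the unavoidable loss is determined up to logarithms. Three questions are not settled here: the computational cost, since (2.3) and (2.5) involve exhaustive calculations; a matching lower bound for noisy channels; and the rate over a noisy channel when the encoder sees neither its outputs nor the actions.
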